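\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{sort&compress,numbers,square}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Complexity of direct solvers for $h$-refined grids towards singularities: a short proof by row counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the estimate of Skotniczny, Paszy\'nska, Rojas and Paszy\'nski for direct solvers on hypercubic grids refined towards a $q$-dimensional singularity. For a fixed polynomial order, the $N$ unknowns can be ordered so that Gaussian elimination without pivoting takes $\OO(N)$ arithmetic operations if $q\le 1$, and $\OO(N^{3(q-1)/q})$ if $q\ge 2$. The grid may have any fixed dimension. Touching elements must have comparable sizes, and the basis functions must be local. The dimension of the singularity is understood through covering bounds at all scales, which hold for every finite union of bi-Lipschitz images of a $q$-dimensional cube. The proof counts the rows of the triangular factor in place of the frontal matrices. It needs no partition tree, no balanced cuts and no recurrence.
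\end{abstract}

\end{frontmatter}

\section{Introduction}

A time-dependent Partial Differential Equation can be discretized with Finite Elements in two ways. A time--marching scheme solves a sequence of spatial problems \cite{Thomee}, while a space--time formulation solves a single problem in one more dimension \cite{LangerSteinbach}. When the solution has a singularity, both approaches use locally refined grids. To compare them, one needs the cost of solving a linear system on such a grid.

Skotniczny, Paszy\'nska, Rojas and Paszy\'nski \cite{SPRP} estimate this cost for a $d$-dimensional grid refined towards a singularity of dimension $q$. Their main result is that a direct solver needs $\OO(N)$ operations for point and edge singularities, and $\OO(N^{3(q-1)/q})$ operations for $q\ge2$. In particular, the exponent does not depend on $d$. Their derivation first treats singularities on the boundary with element partition trees, and then introduces classes of quasi-optimal meshes. A general mesh is bisected recursively by balanced planes perpendicular to the singularity. Each node of the resulting tree requires two bounds, one for the unknowns eliminated there and one for the interface inherited from its ancestors.

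In this work we reprove that result, for the singularities, meshes and cost model specified in Section~\ref{sec:prelim}. The simplification comes from two points:
\begin{itemize}
\item We charge each operation to the \emph{last} unknown involved in it, and not to the pivot. The cost is then bounded by the squared row counts of the triangular factor, and interfaces never have to be estimated.
\item Once interfaces play no role, the cuts need not be nested, balanced or aligned with the singularity. We surround each cube of the refinement by its own thin wall of unknowns, chosen independently of all the other walls. The total cost becomes one geometric series.
\end{itemize}
The same argument gives the dependence on the polynomial order $p$ for every $q$.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting and proves two elementary lemmas, one on the mesh and one on Gaussian elimination. Section~\ref{sec:main} states the theorem and recovers the comparison of space--time formulations with time--marching schemes. Section~\ref{sec:conclusions} concludes. The orderings are constructed in \ref{app:point} for point singularities and in \ref{app:multi} for all other singularities.

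\section{Preliminaries}\label{sec:prelim}

\subsection{Literature review and assumptions}

The $\OO(N^{3/2})$ bound for uniform two-dimensional grids is due to George \cite{George}, who introduced nested dissection. Lipton, Rose and Tarjan \cite{LRT} extended the method to graphs whose subgraphs have small balanced separators; see also \cite{GilbertTarjan}. Grids refined towards points, edges and faces in two and three dimensions were studied in \cite{PCP,PPC}, and element partition trees in \cite{AbouEisha}. The estimates of \cite{SPRP} build on \cite{Skotniczny}.

Balanced separators whose size is governed by a fractal dimension were obtained by Sidiropoulos and Sridhar \cite{SS} and by Le and Than \cite{LeThan}. These results suggest another route to the estimate, through a separator theorem for all subgraphs followed by the recursive analysis of \cite{LRT}. We need neither step. We do borrow from \cite{SS,LeThan} the choice of a cutting sphere by averaging over its radius, one scale at a time, which goes back to Har-Peled \cite{HarPeled}. The principle of eliminating coarse cuts last is George's.

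Throughout, $\Omega=[0,1]^d$, and distances and balls refer to the maximum norm $|\cdot|$. Let $q\in\{0,\dots,d\}$. We call a compact set $S\subseteq\Omega$ a \emph{singularity of dimension $q$} if there is a constant $C_S$ with the following properties:
\begin{enumerate}
\item[(S1)] For $0<h\le\rho$, the part of $S$ in any ball of radius $\rho$ can be covered by at most $C_S(\rho/h)^q$ balls of radius $h$.
\item[(S2)] For $0<h\le1$, at least $C_S^{-1}h^{-q}$ balls of radius $h$ are needed to cover $S$.
\end{enumerate}
These properties hold for $[0,1]^q$, and they are preserved, up to the constant, by bi-Lipschitz maps and finite unions. They therefore cover finite sets of points and flat or curved edges, faces and hyperfaces. The pieces may cross and may lie anywhere in $\Omega$. Uniform grids correspond to $S=\Omega$. Property (S2) serves only to bound $N$ from below. The dimension of a singularity of arbitrary shape is left informal in \cite{SPRP}, and Remark~\ref{rem:needed} shows that the estimate is false without a local condition such as (S1).

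\subsection{The $h$-adaptive mesh and its hierarchical basis functions}

A \emph{cube of level $j$} is a closed dyadic subcube of $\Omega$ of side $2^{-j}$. We write $h_Q$ and $c_Q$ for the side and the center of a cube $Q$. Two cubes \emph{touch} if they intersect. A mesh is obtained from $\Omega$ by repeatedly splitting a cube into its $2^d$ children, and its \emph{elements} are the cubes left unsplit. Let $\TT_j$ be the set of all cubes of level $j$ that occur in this process, whether they are later split or not.

We use the continuous hierarchical basis of order $p\ge1$ and identify the $N$ unknowns with the basis functions. Each unknown $v$ belongs to a non-hanging node (a vertex, edge, \dots, or interior) of some element. We fix one such element $K_v$, and denote its level, side and center by $j(v)$, $h_v$ and $x_v$. At most $(p+1)^d$ unknowns are assigned to the same element.

We say that the mesh is \emph{refined towards $S$ with $r\ge1$ levels} if the following holds for a fixed integer $b\ge1$:
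\begin{enumerate}
\item[(M1)] For each $j<r$, the split cubes of level $j$ cover $S$. No cube of level $r$ is split.
\item[(M2)] Every split cube $Q$ satisfies $\dist(Q,S)\le b\,h_Q$.
\item[(M3)] The levels of touching elements differ by at most $b$.
\item[(M4)] Every element in the support of $v$ can be reached from $K_v$ in at most $b$ steps, each step leading to a touching element.
\end{enumerate}
All constants in $\OO(\cdot)$ and $\Theta(\cdot)$ depend only on $d$, $b$ and $C_S$, unless $p$ is said to be fixed.

These conditions describe the meshes of \cite{SPRP}, where the cubes overlapping $S$ are split and the $1$-irregularity rule forces further splittings. Property (M1) is immediate. In that construction, a split cube $Q$ either meets $S$ or touches a smaller split cube $Q'$. In the second case, induction from the finest level gives
\[
\dist(Q,S)\le h_{Q'}+\dist(Q',S)\le 2h_{Q'}\le h_Q,
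\]
so (M2) holds. Property (M3) expresses the $1$-irregularity rule, which is used in \cite{SPRP} with $b=2$. One step suffices in (M4) when a support consists of the elements sharing the node, and two steps suffice when the constraints at hanging nodes of a $1$-irregular mesh are included.\footnote{Suppose that elements sharing a segment differ by at most one level. A hanging node then belongs to an element $K$ of level $j+1$ and lies inside a face $F$, of positive dimension, of an element of level $j$. It is constrained by the nodes of $F$. None of these hangs in turn. Otherwise the parent of $K$, which contains $F$, would share a segment with an element of level $j-1$, and so would one of the elements into which this parent is split. Hence every element in the support of $v$ has the node of $v$ or touches an element that has it.}

The \emph{overlap graph} has the unknowns as its vertices, with $u\sim v$ when the supports of $u$ and $v$ intersect. The next lemma contains all that we use about the mesh.

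\begin{lemma}\label{lem:mesh}
Assume (S1), (S2) and (M1)--(M4).
\begin{enumerate}
\item[(a)] There is a constant $A\ge2$ such that $u\sim v$ implies $|j(u)-j(v)|\le A$ and $|x_u-x_v|\le Ah_u$.
\item[(b)] For $0\le k\le j\le r$, a ball of radius $\OO(2^{-k})$ contains the centers of $\OO(2^{q(j-k)})$ cubes of $\TT_j$. In particular, $|\TT_j|=\OO(2^{qj})$.
\item[(c)] $N=\Theta\bigl(p^d\sum_{j=0}^r2^{qj}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (M4), at most $n=2b+1$ steps lead from $K_u$ to $K_v$. By (M3), the elements on the way have levels within $bn$ of $j(u)$, and hence sides at most $2^{bn}h_u$. Take $A=n2^{bn}$.

(b) The center of a cube of $\TT_j$ is within $\OO(2^{-j})$ of a point of $S$. This is trivial for $j=0$, and otherwise follows from (M2) applied to the parent. For centers in the given ball, these points of $S$ lie in a ball of radius $\OO(2^{-k})$. By (S1), they are covered by $\OO(2^{q(j-k)})$ balls of radius $2^{-j}$. Only $\OO(1)$ centers of level $j$ lie within $\OO(2^{-j})$ of each of these balls.

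(c) The upper bound follows from (b). By (M1) and (S2), the number $\sigma$ of split cubes is at least $C_S^{-1}\sum_{j<r}2^{qj}$. Their centers are distinct non-hanging vertices. There are also at least $\sigma$ elements, each with $(p-1)^d$ interior functions. Thus $N\ge(1+(p-1)^d)\,\sigma\ge (p/2)^d\sigma$.
\end{proof}

\subsection{Sparse Gaussian elimination}

We use the cost model of \cite{SPRP}. An off-diagonal entry $(u,v)$ of the matrix can be non-zero only if $u\sim v$. The unknowns are eliminated in a prescribed order $\prec$ without pivoting. This is possible, for example, whenever the symmetric part of the matrix is positive definite. Suppose that, at the moment of its elimination, the row and column of a pivot involve $z$ remaining unknowns, including the pivot. Then this pivot costs $\OO(z^2)$ arithmetic operations, which also covers its share of the backward substitution. The \emph{time complexity} $T$ is the total number of operations. As in \cite{SPRP}, the construction of the mesh, the matrix and the ordering is not counted.

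\subsection{Time complexity in terms of row counts}

For an unknown $w$, let $R(w)$ be the set of all $u\preceq w$ for which the overlap graph contains a walk
\begin{equation}\label{eq:walk}
u=v_0\sim v_1\sim\dots\sim v_n=w,\qquad v_i\preceq u\quad\text{for all } i<n.
\end{equation}
We allow $n=0$, so $w\in R(w)$. The path lemma of Rose, Tarjan and Lueker \cite{RTL} says that $R(w)$ contains the non-zero positions in row $w$ of the lower triangular factor. We reprove this below.

\begin{lemma}\label{lem:rows}
For every ordering, $T=\OO\bigl(\sum_w|R(w)|^2\bigr)$.
\end{lemma}

\begin{proof}
At any time, an entry $(v,w)$ of the remaining matrix can be non-zero only if $v$ and $w$ are joined by a walk whose inner vertices have all been eliminated. Indeed, this holds initially, and a pivot $y$ changes the entry $(v,w)$ only if the entries $(v,y)$ and $(y,w)$ are non-zero, in which case their walks can be concatenated.

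Hence the row and column of a pivot $u$ involve only unknowns $w$ with $u\in R(w)$. Up to a constant, $T$ is therefore at most the number of triples $(u,v,w)$ with $u\in R(v)\cap R(w)$ and $v\preceq w$. For such a triple, walk from $v$ back to $u$ and then on to $w$. Every inner vertex $y$ of this walk satisfies $y\preceq u\preceq v$, so $v\in R(w)$. Thus both $u$ and $v$ lie in $R(w)$, and at most $|R(w)|^2$ triples end in $w$.
\end{proof}

We claim no novelty for this inequality. It is the sparse analogue of the bound by squared row widths used for envelope methods \cite{BPS}. Counting fill from its later endpoint is also familiar from the analysis of nested dissection on graphs of bounded degree \cite{GilbertTarjan,Gilbert}.

\section{Computational complexities of space--time formulations and time--marching schemes}\label{sec:main}

\subsection{Computational complexities of direct solvers}

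\begin{theorem}\label{thm:main}
Let $S\subseteq[0,1]^d$ be a singularity of dimension $q$ in the sense of (S1) and (S2). Let the mesh be refined towards $S$ with $r$ levels in the sense of (M1)--(M4). Then $N=\Theta(p^dr)$ if $q=0$, and $N=\Theta(p^d2^{qr})$ if $q\ge1$. Moreover, there is an ordering for which Gaussian elimination without pivoting has time complexity
\[
T=\begin{cases}
\OO(p^{3d}\,r) & \text{if } q=0,\\
\OO(p^{3d}\,2^{r}) & \text{if } q=1,\\
\OO(p^{3d}\,2^{3(q-1)r}) & \text{if } q\ge2.
\end{cases}
\]
In particular, for fixed $p$, we have $T=\OO(N)$ if $q\le1$, and $T=\OO(N^{3(q-1)/q})$ if $q\ge2$.
\end{theorem}

The value of $N$ is Lemma~\ref{lem:mesh}(c). The bounds on $T$ are proved in \ref{app:point} and \ref{app:multi}. The last sentence of the theorem is the estimate of \cite{SPRP}. (The summarizing formula in Appendix~B.3 of that paper prints the exponent as a minimum of $1$ and $3(q-1)/q$. The cases it summarizes show that the maximum is meant.)

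Now let the last coordinate be time, and let $d\ge2$ and $q\ge1$. Following \cite{SPRP}, we model the time--marching scheme by $2^r$ spatial meshes of dimension $d-1$. Each has $r$ levels and is refined towards a singularity of dimension $q-1$, with constants independent of the time step.

This model includes the cross-sections of the space--time mesh at the midpoints of the time steps, with bases satisfying (M4), provided that the sections $S_t$ have dimension $q-1$ uniformly in $t$ and move with speed at most $L$ in the Hausdorff distance. Indeed, the cross-sections inherit (M1) and (M3), and they satisfy (M2) with the constant $b+L(b+1)$.

Let $n$ denote the number of unknowns of a spatial mesh. Applying Theorem~\ref{thm:main} once with $(d,q)$ and $2^r$ times with $(d-1,q-1)$ gives Table~\ref{tab:direct}. It contains the estimates of Tables~1 and~2 of \cite{SPRP}.

\begin{table}[h!]
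\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{space--time} & \multicolumn{2}{c|}{time--marching}\\
\cline{3-6}
space--time mesh & $q$ & $N$ & cost & $n$ & total cost\\
\hline
3D edge, 4D edge & 1 & $\Theta(2^{r})$ & $\OO(2^{r})$ & $\Theta(r)$ & $\OO(r2^{r})$\\
3D face, 4D face & 2 & $\Theta(2^{2r})$ & $\OO(2^{3r})$ & $\Theta(2^{r})$ & $\OO(2^{2r})$\\
3D uniform, 4D hyperface & 3 & $\Theta(2^{3r})$ & $\OO(2^{6r})$ & $\Theta(2^{2r})$ & $\OO(2^{4r})$\\
4D uniform & 4 & $\Theta(2^{4r})$ & $\OO(2^{9r})$ & $\Theta(2^{3r})$ & $\OO(2^{7r})$\\
\hline
\end{tabular}
\caption{Numbers of unknowns and direct solver complexities for fixed $p$.}
\label{tab:direct}
\end{table}

\subsection{Computational complexities of iterative solvers}

For fixed $p$, Lemma~\ref{lem:mesh}(a) shows that each row of the matrix has $\OO(1)$ non-zero entries. Suppose that one iteration consists of a bounded number of matrix--vector products and vector operations. Then $N_{iter}$ iterations on the space--time mesh cost $\OO(N_{iter}2^{qr})$. A time--marching scheme with $n_{iter}$ iterations per step costs $\OO(n_{iter}2^{qr})$ if $q\ge2$, and $\OO(n_{iter}\,r2^r)$ if $q=1$. These are the estimates of Table~3 of \cite{SPRP}.

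\subsection{Impact of the polynomial order}

Static condensation costs $\OO(p^{3d})$ operations per element. By Lemma~\ref{lem:mesh}(b), it costs $\OO(p^{3d}2^{qr})$ on the space--time mesh. For the time--marching scheme it costs $\OO(p^{3(d-1)}2^{qr})$, with an additional factor $r$ if $q=1$. These are the estimates of Table~4 of \cite{SPRP}. By Theorem~\ref{thm:main}, the same powers of $p$ suffice for the whole direct solver.

\section{Conclusions}\label{sec:conclusions}

Under the assumptions of Section~\ref{sec:prelim}, the direct solver estimate of \cite{SPRP} follows from two facts about the mesh. An unknown interacts only with nearby unknowns of comparable size, and a ball of radius $2^{-k}$ contains $\OO(2^{q(j-k)})$ elements of level $j\ge k$. Counting by rows turns these facts into the complexity bound with one averaging argument and one geometric series. The shape and position of the singularity enter only through the constant $C_S$. We have not optimized the constants, and we make no claim about the practical performance of the ordering.

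\appendix

\section{Computational complexity for meshes refined towards a point singularity}\label{app:point}

Let $q=0$. We eliminate the unknowns in order of decreasing level, breaking ties arbitrarily.

Let $u\in R(w)$ with $u\ne w$, and consider the walk \eqref{eq:walk}. Since $v_{n-1}\preceq u\preceq w$ and $v_{n-1}\sim w$, Lemma~\ref{lem:mesh}(a) gives
\[
j(w)\le j(u)\le j(v_{n-1})\le j(w)+A .
\]
By Lemma~\ref{lem:mesh}(b), each level has $\OO(p^d)$ unknowns. Hence $|R(w)|=\OO(p^d)$, and Lemma~\ref{lem:rows} gives $T=\OO(p^{2d}N)=\OO(p^{3d}r)$. This proves Theorem~\ref{thm:main} for $q=0$.\qed

\section{Computational complexity for meshes refined towards a multi-dimensional singularity}\label{app:multi}

Let $q\ge1$, and put
\[
\alpha=\max\{q-1,\tfrac14\},\qquad m_k=p^d\,2^{\alpha(r-k)}\quad(0\le k\le r).
\]
The value $\frac14$ lets us treat edges together with the other cases. Any number in $(0,\frac13)$ would do.

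\subsection{Ordering generation}

For a cube $Q\in\TT_k$ and a radius $t\in[h_Q,2h_Q]$, consider the set
\[
W(Q,t)=\Bigl\{v:\ j(v)\ge k\ \text{ and }\ \bigl|\,|x_v-c_Q|-t\,\bigr|\le Ah_v\Bigr\}.
\]
Whatever the radius, its members satisfy
\begin{equation}\label{eq:near}
|x_v-c_Q|\le(A+2)\,2^{-k}.
\end{equation}
By Lemma~\ref{lem:mesh}(b), there are $\OO(p^d2^{q(j-k)})$ unknowns of level $j\ge k$ satisfying \eqref{eq:near}. Each belongs to $W(Q,t)$ only for $t$ in an interval of length $2A\,2^{-j}$, that is, for a fraction at most $2A\,2^{k-j}$ of the radii. The average of $|W(Q,t)|$ over $t$ is therefore
\[
\OO\Bigl(p^d\sum_{j=k}^r2^{(q-1)(j-k)}\Bigr)=\OO(m_k).
\]
For each $Q$ we fix a radius $t_Q$ at which the size is at most this average, and we call $W_Q=W(Q,t_Q)$ the \emph{wall} of $Q$. Thus
\begin{equation}\label{eq:wall}
|W_Q|=\OO(m_k)\qquad\text{for all } Q\in\TT_k .
\end{equation}

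Every unknown $v$ lies in the wall of its own element $K_v$, because $x_v=c_{K_v}$ and $t_{K_v}\le2h_v\le Ah_v$. We may therefore define the \emph{stage} $s(v)$ as the smallest level of a cube whose wall contains $v$, and we have $s(v)\le j(v)$. \emph{We eliminate the unknowns in order of decreasing stage}, breaking ties arbitrarily.

\subsection{Properties of the ordering}

\begin{lemma}\label{lem:trap}
If $u\in R(w)$ has stage $k$, then $|x_u-x_w|\le5\cdot2^{-k}$.
\end{lemma}

\begin{proof}
This is clear for $k=0$. For $k\ge1$, let $Q\in\TT_{k-1}$ be the ancestor of $K_u$, which exists because $j(u)\ge k$. We show that the walk \eqref{eq:walk} stays in the open ball of radius $t_Q$ around $c_Q$. It starts there, since $|x_u-c_Q|\le2^{-k}<t_Q$.

Suppose that $i<n$ and $|x_{v_i}-c_Q|<t_Q$. From $v_i\preceq u$ we get $j(v_i)\ge s(v_i)\ge k$. In particular, $v_i\notin W_Q$, and the definition of the wall forces
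\[
|x_{v_i}-c_Q|<t_Q-Ah_{v_i}.
\]
By Lemma~\ref{lem:mesh}(a), the next step has length at most $Ah_{v_i}$, so $|x_{v_{i+1}}-c_Q|<t_Q$.

By induction, $|x_w-c_Q|<t_Q\le4\cdot2^{-k}$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Time complexity}

Fix $w$. An unknown $u\in R(w)$ has some stage $k\ge s(w)$, and so lies in the wall of a cube $Q\in\TT_k$. By \eqref{eq:near} and Lemma~\ref{lem:trap}, we have $|c_Q-x_w|\le(A+7)2^{-k}$. For each $k$ there are only $\OO(1)$ such cubes, so \eqref{eq:wall} gives
\[
|R(w)|=\OO\Bigl(\sum_{k=s(w)}^r m_k\Bigr)=\OO(m_{s(w)}).
\]
The unknowns of stage $k$ lie in $|\TT_k|=\OO(2^{qk})$ walls, so there are $\OO(2^{qk}m_k)$ of them. Lemma~\ref{lem:rows} now yields
\[
T=\OO\Bigl(\sum_{k=0}^r2^{qk}m_k^3\Bigr)=\OO\Bigl(p^{3d}\sum_{k=0}^r2^{qk+3\alpha(r-k)}\Bigr).
\]
If $q=1$, then $3\alpha=\frac34<q$, and the geometric series is dominated by its last term, $2^r$. If $q\ge2$, then $3\alpha=3(q-1)>q$, and it is dominated by its first term, $2^{3(q-1)r}$. This completes the proof of Theorem~\ref{thm:main}.\qed

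\begin{remark}\label{rem:needed}
Property (S1) cannot be replaced by a bound on the total size of $S$. Take $d=2$ and $p=1$. Let $S$ be the union, over $i\ge1$, of the lines of the square grid of spacing $2^{-5i}$ in $[0,2^{-3i}]^2$. This set is compact and connected, and it has finite length. It therefore meets $\OO(2^j)$ cubes of level $j$, and $N=\OO(2^r)$ as for an edge. However, for $r=5i$ the mesh contains a uniform block of $4^i\times4^i$ elements. George \cite{George} proved that elimination on the finite element pattern of a uniform $\ell\times\ell$ mesh takes at least a constant times $\ell^3$ operations in every ordering. Here this is at least a constant times $2^{6r/5}$, so no ordering has linear cost.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Thomee}
V.~Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.

\bibitem{LangerSteinbach}
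U.~Langer, O.~Steinbach (Eds.), Space-Time Methods: Applications to Partial Differential Equations, De Gruyter, 2019.

\bibitem{SPRP}
M.~Skotniczny, A.~Paszy\'nska, S.~Rojas, M.~Paszy\'nski, Complexity of direct and iterative solvers on space-time formulations versus time-marching schemes for h-refined grids towards singularities, arXiv:2110.05804.

\bibitem{George}
A.~George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345--363.

\bibitem{LRT}
R.~J.~Lipton, D.~J.~Rose, R.~E.~Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346--358.

\bibitem{GilbertTarjan}
J.~R.~Gilbert, R.~E.~Tarjan, The analysis of a nested dissection algorithm, Numer. Math. 50 (1987) 377--404.

\bibitem{PCP}
M.~Paszy\'nski, V.~M.~Calo, D.~Pardo, A direct solver with reutilization of previously-computed LU factorizations for h-adaptive finite element grids with point singularities, arXiv:1212.1992.

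\bibitem{PPC}
M.~Paszy\'nski, D.~Pardo, V.~M.~Calo, Direct solvers performance on $h$-adapted grids, Comput. Math. Appl. 70 (2015) 282--295.

\bibitem{AbouEisha}
H.~AbouEisha, V.~M.~Calo, K.~Jopek, M.~Moshkov, A.~Paszy\'nska, M.~Paszy\'nski, M.~Skotniczny, Element partition trees for $h$-refined meshes to optimize direct solver performance. Part I: Dynamic programming, Int. J. Appl. Math. Comput. Sci. 27 (2017) 351--365.

\bibitem{Skotniczny}
M.~Skotniczny, Computational complexity of hierarchically adapted meshes, in: Computational Science -- ICCS 2020, Lecture Notes in Computer Science, Springer, 2020.

\bibitem{SS}
A.~Sidiropoulos, V.~Sridhar, Algorithmic interpretations of fractal dimension, arXiv:1703.09324.

\bibitem{LeThan}
H.~Le, C.~Than, Greedy spanners in Euclidean spaces admit sublinear separators, arXiv:2107.06490.

\bibitem{HarPeled}
S.~Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103.

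\bibitem{RTL}
D.~J.~Rose, R.~E.~Tarjan, G.~S.~Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J. Comput. 5 (1976) 266--283.

\bibitem{BPS}
S.~T.~Barnard, A.~Pothen, H.~D.~Simon, A spectral algorithm for envelope reduction of sparse matrices, Numer. Linear Algebra Appl. 2 (1995) 317--334.

\bibitem{Gilbert}
J.~R.~Gilbert, Some nested dissection order is nearly optimal, Inform. Process. Lett. 26 (1988) 325--328.

\end{thebibliography}

\end{document}
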